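\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RTW}{\mathrm{RTW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rc}{\operatorname{rc}}
\newcommand{\E}{\mathbb{E}}

\title{Regularized Transport Weights:\\ a $(2+\epsilon)$-Approximation with No Extra Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active domain adaptation, a learner holds labeled source data and unlabeled target data, and may ask for $k$ target labels. \citet{guo2026} choose these labels by minimizing the Regularized Transport Weighting (RTW) objective, which bounds the excess target risk. They show that greedy selection achieves a $1-1/e$ fraction of the best possible \emph{decrease} in the objective. Its \emph{value} can still exceed the optimum by an unbounded factor.
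We give a deterministic polynomial-time algorithm that makes $k$ queries and comes within a factor $2+\epsilon$ of the optimal value, for every metric cost and every regularization strength. As a result, the best transport risk bound attainable with $k$ labels can be matched within a factor $2+\epsilon$, even if the given cost is not a metric.
We also reach a factor $1+\alpha$ with $k\ln(1/\alpha)+(1+\epsilon)k$ queries, however far the source is from the target. The leading term is optimal unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A predictor trained on one distribution is often deployed on another. Under covariate shift, the source and target share the conditional law of the label but have different feature distributions. Reweighting the source corrects part of the mismatch. It cannot supply information about regions that the source misses, and it amplifies label noise when a few samples receive most of the weight.

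\paragraph{Active Domain Adaptation.}
A small number of target labels can address both problems. \citet{guo2026} select the queries and the training weights together, from features alone, by minimizing a transport cost plus a quadratic penalty on the weights. Their risk bound is proportional to the value of this objective, while their algorithm approximates the improvement over making no queries. The two can be very different when the shift is large. We therefore ask:
\begin{center}\emph{With only $k$ queries, how close can an efficient algorithm come to the best objective value?}\end{center}

\subsection{Model and Our Contributions}

The input is a nonempty source set $S$, a target set $T$, a budget $k$, a parameter $\lambda\ge0$, and a nonnegative cost $c$ on pairs of points of $S\cup T$. All numbers are rational. Write $N=|T|$ and $n=|S|+N$. Different samples count as different points, and a \emph{metric} may put them at distance zero.

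\begin{tcolorbox}
\begin{definition}[\citealp{guo2026}]
For $A\subseteq T$, a \emph{plan} on $S\cup A$ is a nonnegative matrix $\pi=(\pi_{at})_{a\in S\cup A,\,t\in T}$ with $\sum_a\pi_{at}=1/N$ for every $t$. Its \emph{weights} are $w_a=\sum_t\pi_{at}$. Let
\[
\RTW_\lambda(S\cup A)=\min_\pi\ \sum_{a,t}\pi_{at}\,c(a,t)+\lambda\sum_a w_a^2,
\qquad
\OPT_k=\min_{|A|\le k}\RTW_\lambda(S\cup A).
\]
\end{definition}
\end{tcolorbox}

The main theorem of \citet[Theorem~4.1]{guo2026} says that the greedy set $A$ of size $k$ satisfies
\begin{equation}\label{eq:gain}
\RTW_\lambda(S)-\RTW_\lambda(S\cup A)\ge(1-1/e)\bigl(\RTW_\lambda(S)-\OPT_k\bigr).
\end{equation}
It also says that greedy selection reaches $(1+\alpha)\OPT_k$ within
$\lceil k\ln(1/\alpha)+k\ln(\RTW_\lambda(S)/\OPT_k)\rceil$ queries. Both statements weaken as $\RTW_\lambda(S)/\OPT_k$ grows, which is when queries are most useful. With $k$ queries, the greedy value can be $\Omega(N)\cdot\OPT_k$ even on the real line.

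\paragraph{Approximating the Objective Itself.}
Our main result, Theorem~\ref{thm:main}, finds $k$ queries of value at most $(2+\epsilon)\OPT_k$ for every metric $c$ and every $\lambda\ge0$. The same set satisfies \eqref{eq:gain}. We know of no earlier constant-factor guarantee for RTW with $\lambda>0$. Some assumption on $c$ is needed for such a guarantee. For the statistical application, however, the metric assumption loses nothing: Theorem~\ref{thm:risk} approximates the best risk bound for every cost to which that bound applies.

\paragraph{The Number of Queries Needed for High Accuracy.}
Greedy steps started from our solution reach $(1+\alpha)\OPT_k$ within $\lceil k\ln(1/\alpha)+(1+\epsilon)k\rceil$ queries. This removes the dependence on $\RTW_\lambda(S)$. Theorem~\ref{thm:lower} rules out $\beta k$ queries for every constant $\beta<\ln(1/\alpha)$, so the count is optimal up to an additive term of about $k$.

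\paragraph{Scope.}
Our results are theoretical. The running time has an exponent that is polynomial in $1/\epsilon$, and we report no experiments. We do not show that the factor $2$ is optimal. In the unregularized case $\lambda=0$, a better factor is already known.

\section{Related Work}

\paragraph{Selecting data by transport.}
\citet{demathelin2022} choose queries by $k$-medoids, which corresponds to $\lambda=0$. \citet{mahmood2022} and \citet{hajal2026} select batches by Wasserstein and entropic transport objectives. \citet{chanda2026} give a greedy guarantee for a maximization form of uniformly weighted prototype selection. The closest work is \citet{guo2026}, from which we take the objective, the risk bound, and the supermodularity theorem. The idea of starting greedy selection from a constant-factor solution appears in \citet{liberty2017}.

\paragraph{Metric $k$-median.}
For $\lambda=0$, the problem is $k$-median with some centers opened in advance. \citet{cohenaddad2025} gave a $(2+\epsilon)$-approximation for $k$-median, and \citet{byrka2026} obtained the same factor by iterative rounding. The best factor is now $1+2/e+\epsilon$ \citep{openai2026}; see also \citet{hajiaghayi2026}. These results bound distances to the nearest center. They do not bound the mass that a center receives, which is what the regularizer charges for.

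\paragraph{Loads and capacities.}
Universal facility location \citep{mahdian2003} and load-distance balancing \citep{bortnikov2012} have load-dependent costs, but no budget on the number of centers. Capacitated $k$-median has constant-factor algorithms that violate the capacities or the budget \citep{byrka2015,dai2026}. They take capacities as input, whereas the loads in RTW are part of the solution. One could supply capacities from a relaxation, but would then inherit the large constants of these algorithms.

\paragraph{Techniques we build on.}
Our relaxation uses the perspective of the square \citep{frangioni2006}. From \citet{byrka2026} we take the ideas of rounding one center at a time under a potential, favoring steps that lower the number of centers, and splitting steps that lower it too much. Our factor $2$ comes from comparing points of one cluster with each other, as in \citet{jain2003}. The local search analysis uses test exchanges in the manner of \citet{arya2004} and \citet{gupta2008}. The removal of surplus centers adapts \citet{awasthi2010} and \citet{li2013} to quadratic loads. The main new ingredients are a rounding process that controls the loads, and a local search that finishes the rounding with almost no loss on the cost already incurred.

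\section{Metric Costs and Generalization Guarantees}\label{sec:risk}

We use the statistical setting of \citet{guo2026}. The loss $\ell$ takes values in $[0,1]$, and the loss class of the hypothesis class $\mathcal H$ has pseudo-dimension $d$. The points of $T$ are i.i.d.\ from the feature marginal of the target distribution $\mathcal Q$. Given the features, the labels are independent with a shared conditional law. Let $g_h(x)=\E[\ell(h(x),Y)\mid x]$, and let $L_{\mathcal Q}(h)$ be the target risk. Call $c$ \emph{admissible} if, on $S\cup T$,
\[
c(s,t)\ge c^*(s,t):=\sup_{h,h'\in\mathcal H}\bigl|g_h(s)-g_{h'}(s)-g_h(t)+g_{h'}(t)\bigr|.
\]

Theorem~3.1 and the proof of Theorem~3.2 in \citet{guo2026} give the following bound, with universal constants $C,C'$. Fix $\delta\in(0,1)$, put $\zeta=\sqrt d+\sqrt{\log(4/\delta)}$, and fix a rational $\lambda_0\ge C\zeta$. Suppose $c$ is admissible, and the queries and the plan depend only on the features. With probability at least $1-\delta$, a minimizer $\hat h$ of the $w$-weighted empirical risk satisfies
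\begin{equation}\label{eq:risk}
L_{\mathcal Q}(\hat h)-\inf_{h\in\mathcal H}L_{\mathcal Q}(h)
\le\sum_{a,t}\pi_{at}\,c(a,t)+\lambda_0\|w\|_2+\frac{C'\zeta}{\sqrt N}.
\end{equation}
Let $\mathrm{RB}_k$ be the minimum of the first two terms on the right, over all sets of at most $k$ queries and all plans.

\begin{theorem}\label{thm:risk}
Fix $\epsilon\in(0,1)$. For every admissible cost, metric or not, one can choose $k$ queries and weights $w$ from the features in polynomial time so that, with probability at least $1-\delta$,
\[
L_{\mathcal Q}(\hat h)-\inf_{h\in\mathcal H}L_{\mathcal Q}(h)\le(2+\epsilon)\,\mathrm{RB}_k+\frac{C'\zeta}{\sqrt N}.
\]
\end{theorem}

The reason is that the shortest-path metric of an admissible cost is still admissible and is no larger. We apply the algorithm of the next section to this metric for $O(\log n)$ values of $\lambda$. Appendix~\ref{app:risk} has the proof.

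\section{Our Algorithm and Its Approximation Guarantees}\label{sec:algorithm}

In this section $c$ is a metric. To describe the algorithm, assume that $1/\epsilon$ is an integer and $\epsilon\le1/30$; we rescale $\epsilon$ at the end. Put $Q=n/\epsilon$. The remaining parameters depend only on $\epsilon$:
\begin{gather*}
P=\frac3\epsilon,\qquad \gamma=\frac1{P^2},\qquad \Gamma=50(P+2)^2,\qquad
\eta=\frac{\epsilon^2}{10\Gamma},\qquad K=\frac2\eta,\qquad \theta=\frac{\eta}{2K+4},\\
\kappa=\frac2{\epsilon\theta}+\frac2{\epsilon\gamma}+1,\qquad \kappa'=\frac{17\kappa}{\epsilon^2}.
\end{gather*}

\subsection{The querying algorithm}

Steps 1--3 find a good set of at most $k+\kappa$ queries. Step 4 is used to remove the surplus.

\paragraph{Step 1: relaxation.}
For $i\in S\cup T$, let $y_i$ be the extent to which $i$ is labeled, and let $x_{it}$ be the fraction of $t$ sent to $i$. With $\bar w_i=\frac1N\sum_tx_{it}$ and $0/0=0$, consider
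\begin{equation}\label{eq:relax}
\begin{aligned}
\min\quad&\frac1N\sum_{i,t}x_{it}\,c(i,t)+\lambda\sum_i\frac{\bar w_i^2}{y_i}\\
\text{s.t.}\quad&\sum_ix_{it}=1,\qquad 0\le x_{it}\le y_i\le1,\qquad y_s=1\ \ (s\in S),\qquad\sum_{i\in T}y_i\le k.
\end{aligned}
\end{equation}
One linear program gives a feasible $(x,y)$ of value $V\le(1+\epsilon)\OPT_k$ (Lemma~\ref{lem:relax}). That lemma also settles the case $V=0$, so assume $V>0$. Put $\Phi=(2+2\epsilon)V$.

\paragraph{Step 2: partial rounding.}
Split each target point into $Q$ \emph{atoms} of mass $\mu=1/(NQ)$. An atom $j$ of $t$ has $x_{ij}=x_{it}$ and $c_{ij}=c(i,t)$. For $i\in T$ with $\bar w_i>0$, let
\[
z_{ij}=x_{ij}/y_i\in[0,1],\qquad W_i=\sum_j\mu z_{ij}=\bar w_i/y_i.
\]
We think of $(z_{ij})_j$ as the cluster that $i$ proposes to serve, and of $W_i$ as its load.

A \emph{state} consists of a query set $A\subseteq T$ and a \emph{pending fraction} $p_j\in[0,1]$ for each atom. Initially $A=\varnothing$ and $p\equiv1$. A state determines
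\begin{gather*}
U=\{i\in T\setminus A:\bar w_i>0\},\qquad u_i=\frac1{W_i}\sum_j\mu z_{ij}p_j\quad(i\in U),\\
\sigma_j=\sum_{i\in U}x_{ij},\qquad q_j=1-\sigma_jp_j.
\end{gather*}
Here $u_i$ is the average pending fraction in the cluster of $i$, and $q_j$ is the fraction of $j$ that is already served. We track three quantities. The \emph{cost} $G$ is the minimum of transport plus regularization when $S\cup A$ serves mass $\mu q_j$ from each atom $j$. The \emph{count} is $M=|A|+\sum_{i\in U}y_iu_i$. The \emph{reserve} is
\begin{equation}\label{eq:reserve}
H=\sum_{i\in U}\Bigl(\sum_j\mu x_{ij}c_{ij}\,\psi(u_i,p_j)+(2+\epsilon)\lambda y_iu_iW_i^2\Bigr)+\lambda\mu^2\sum_jp_j,
\end{equation}
where $\psi(u,p)=2u+p-up$. There are two kinds of moves.
\begin{itemize}
\item $\textsc{Serve}(j)$, for $p_j>0$, sets $p_j$ to zero.
\item $\textsc{Query}(i)$, for $i\in U$ with $u_i>0$, multiplies each $p_j$ by $1-\xi z_{ij}$ and adds $i$ to $A$. Let $u_i'$ be the average $u_i$ after this multiplication, and let $\tau_i=\xi+y_iu_i'$. The step size $\xi=\xi_i$ is the least element of $\{1/Q,2/Q,\dots,1\}$ for which $\tau_i\ge1$ or the move lowers $M$ by at least $K$. It exists because $\xi=1$ gives $\tau_i\ge1$.
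\end{itemize}
Let $E_\theta$ be the piecewise linear function with $E_\theta(l)=(1+\theta)^l$ at the integers. We make moves that strictly decrease
\[
\Psi=G+(1+\epsilon)H+\epsilon\Phi\,E_\theta(M-k)
\]
until there is none. With $A$ and $M$ from the final state, put $k_1=\lceil M\rceil-|A|$ and $Z=(1+3\epsilon)\Phi$.

\paragraph{Step 3: completion.}
For $B\subseteq T\setminus A$, define $F(B)$ like $\RTW_\lambda(S\cup A\cup B)$, except that the points of $B$ have regularization coefficient $4\lambda$. Let $\Lambda(l)=\epsilon Z(1+\gamma)^{l-k_1-1}$. An \emph{exchange} deletes at most one point of $B$ and inserts at most $P$ points. Starting from $B=\varnothing$, we make exchanges as long as one multiplies $F(B)+\Lambda(|B|)$ by less than $1-\gamma/(2N)$. The result of Steps 1--3 is $A\cup B$.

\paragraph{Step 4: trimming.}
A \emph{trimming} of a set $X\subseteq T$ is built as follows. Choose $X_0\subseteq X$ and $O_0\subseteq T\setminus X_0$ with $|X\setminus X_0|\le\kappa'$ and $|O_0|\le\kappa'$. For $b\in X_0$, let $L_b'$ be the distance from $b$ to the nearest other point of $S\cup O_0\cup X_0$, and let $T_b=\{t\in T:c(b,t)\le L_b'/4\}$. Among the target points within distance $2\epsilon L_b'$ of $b$, let $\hat b$ minimize $\sum_{t\in T_b}c(\hat b,t)$. The trimming is $O_0\cup\{\hat b:b\in X_0\}$. There are $n^{O(\kappa')}$ choices of $(X_0,O_0)$.

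\begin{algorithm}[h]
\caption{Rounded Regularized Transport Weights}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Inputs:} $S$, $T$, a metric $c$, a budget $k$, and parameters $\lambda,\epsilon$.
\STATE \textbf{Outputs:} a query set $\hat A_k$ and weights on $S\cup\hat A_k$.
\end{algorithmic}
\begin{algorithmic}[1]
\STATE If $k\le\kappa$, try all sets of $k$ queries and return the best, with its weights.
\STATE For $l=k-\kappa,\dots,k$, let $X_l$ be the result of Steps 1--3 with budget $l$.
\STATE List the sets $X_l$, all their trimmings, and the greedy set of size $k$.
\STATE Among the listed sets of size at most $k$, take one of least $\RTW_\lambda$ value.
\STATE Pad it to size $k$, and return it with its optimal weights.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic guarantees}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$. Let $c$ be a metric, $\lambda\ge0$, $S\ne\varnothing$, and $1\le k\le N$. Algorithm~\ref{alg:main}, run with accuracy parameter $1/\lceil30/\epsilon\rceil$, is deterministic and takes polynomial time. Its output has size $k$, satisfies \eqref{eq:gain}, and has
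\[
\RTW_\lambda(S\cup\hat A_k)\le(2+\epsilon)\,\OPT_k.
\]
Moreover, for $k\le k'\le N$, extending $\hat A_k$ greedily to a set $\hat A_{k'}$ of size $k'$ gives
\[
\RTW_\lambda(S\cup\hat A_{k'})\le\bigl(1+(1+\epsilon)e^{1-k'/k}\bigr)\OPT_k.
\]
In particular, for $\alpha\in(0,1)$, the budget $k'=\min\{N,\lceil k\ln(1/\alpha)+(1+\epsilon)k\rceil\}$ gives a factor $1+\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:algorithm}. Its main idea is to average the moves at rates for which every $p_j$ decays at rate exactly one. Queries take mass away from the labeled points, and \textsc{Serve} moves give mass to them. At these rates the two flows cancel \emph{within each cluster}. The marginal cost of serving a point is a $1$-Lipschitz function of its location, even though it depends on the loads. So the net flow costs only distances inside clusters, however heavily loaded the labeled points are. The reserve pays for these distances, and the factor $2$ is its initial value $\psi(1,1)$.

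A slight bias against moves that raise $M$ keeps the count within a constant of $k$. The bias costs a small multiple of $G+H$, so Step 2 can stop early, but only when the reserve is tiny. Step 3 loses a large factor on this tiny reserve and a factor $1+O(\epsilon)$ on $G$. Finally, either lowering the budget by $\kappa$ barely changes the optimum, or there is a near-optimal solution in which every query is expensive to remove. In the latter case almost all its queries are isolated, and a trimming recovers them approximately.

\section{Examples and Lower Bounds}\label{sec:lower}

The next theorem shows that greedy selection cannot achieve a constant factor, that our query count is nearly optimal, and that an assumption on the cost is necessary. The first example is folklore for $k$-median, and the reductions follow \citet{guha1999}. Appendix~\ref{app:lower} checks them for the regularized objective.

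\begin{theorem}\label{thm:lower}
Fix $\lambda\ge0$ and $\beta\ge1$.
\begin{enumerate}
\item[(a)] For every odd $N\ge3$, there is an instance on the real line with $k=2$ on which the greedy value is at least $\frac{N-1}4\OPT_k$.
\item[(b)] Let $0<\alpha<e^{-\beta}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds at most $\beta k$ queries of value at most $(1+\alpha)\OPT_k$ on all metric instances.
\item[(c)] For general costs, the conclusion of (b) holds for every constant $\alpha>0$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For metric costs, the RTW objective can be minimized within a factor $2+\epsilon$ without exceeding the label budget, uniformly in the regularization strength. The same factor holds for the risk bound that motivates it. Two questions remain open: whether the factor $1+2/e+\epsilon$ known for $\lambda=0$ extends to all $\lambda$, and whether our guarantee can be obtained at a practical running time.

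\appendix

\section{Proof of the Risk Bound}\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $\bar c$ be the shortest-path metric on $S\cup T$ with edge lengths $\min\{c(s,t),c(t,s)\}$. The function $c^*$ is symmetric, vanishes on the diagonal, and obeys the triangle inequality. Hence $c^*\le\bar c\le c$, and $\bar c$ is admissible.

For each $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge n^{-1/2}$, apply Theorem~\ref{thm:main} with cost $\bar c$ and $\lambda=\lambda_0/(2r)$. Give the output the score $\RTW_\lambda+\lambda_0r/2$, and keep an output of least score. Since $\lambda_0\|w\|_2\le\lambda\|w\|_2^2+\lambda_0r/2$, the score bounds the first two terms of \eqref{eq:risk} for the cost $\bar c$.

Let a plan attaining $\mathrm{RB}_k$ have transport cost $D^*$ and weights of norm $r^*\in[n^{-1/2},1]$. One of the values tried has $r^*\le r\le2r^*$. Its score is at most
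\[
(2+\epsilon)\bigl(D^*+\lambda_0r^*/2\bigr)+\lambda_0r^*\le(2+\epsilon)\,\mathrm{RB}_k.
\]
All choices use only the features, so \eqref{eq:risk} applies.
\end{proof}

\section{Proofs from Section~\ref{sec:algorithm}}\label{app:algorithm}

Throughout this appendix, $\epsilon\le1/30$ is the accuracy parameter of the algorithm. For a plan $\pi$ with weights $w$, write
\[
\cost_\pi(X)=\sum_{a\in X}\Bigl(\sum_t\pi_{at}\,c(a,t)+\lambda w_a^2\Bigr).
\]
The values $G$, $F$ and $\RTW_\lambda$ are optima of convex quadratic programs, so they can be computed exactly in polynomial time \citep{kozlov1980}.

\subsection{Approximation guarantee}

We use one lemma for each step.

\begin{lemma}\label{lem:relax}
A rational feasible solution of \eqref{eq:relax} with value $\lambda/n\le V\le(1+\epsilon)\OPT_k$ can be found in polynomial time. If $V=0$, so can a set of at most $k$ queries of value zero.
\end{lemma}

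\begin{lemma}\label{lem:round}
Step 2 takes polynomial time and ends with $M\le k+2/(\epsilon\theta)$. For its final set $A$, there are a random set $O\subseteq T\setminus A$ and a random plan $\pi^*$ on $S\cup A\cup O$ such that
\begin{equation}\label{eq:witness}
\E|O|\le k_1,\qquad \E\bigl[\cost_{\pi^*}(S\cup A)+\Gamma\cost_{\pi^*}(O)\bigr]\le Z.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:complete}
Step 3 takes polynomial time. Given \eqref{eq:witness}, its final set satisfies $|B|\le k_1+1+2/(\epsilon\gamma)$ and $\RTW_\lambda(S\cup A\cup B)\le(1+5\epsilon)Z$.
\end{lemma}

\begin{lemma}\label{lem:trim}
Let $l\ge1$ and $\OPT_{l-1}>(1+\epsilon/\kappa)\OPT_l$. Suppose $|X|\le l+\kappa$ and $\RTW_\lambda(S\cup X)\le3\OPT_l$. Then some trimming of $X$ has size $l$ and value at most $(1+20\epsilon)\OPT_l$.
\end{lemma}

We deduce the theorem first, and prove the lemmas afterwards.

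\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $k>\kappa$, since otherwise the output is optimal. By Lemmas~\ref{lem:relax}--\ref{lem:complete}, each $X_l$ has size at most $l+\kappa$, and
\[
\RTW_\lambda(S\cup X_l)\le2(1+5\epsilon)(1+3\epsilon)(1+\epsilon)^2\OPT_l\le2e^{10\epsilon}\OPT_l\le3\OPT_l.
\]
Suppose $\OPT_{l-1}\le(1+\epsilon/\kappa)\OPT_l$ for all $k-\kappa<l\le k$. Then $\OPT_{k-\kappa}\le e^\epsilon\OPT_k$. So $X_{k-\kappa}$ has size at most $k$ and value at most $2e^{11\epsilon}\OPT_k$.

Otherwise, let $l$ be the largest index in this range for which the inequality fails. Then $\OPT_l\le e^\epsilon\OPT_k$. Lemma~\ref{lem:trim} gives a trimming of size $l\le k$ and value at most $(1+20\epsilon)e^\epsilon\OPT_k\le2\OPT_k$.

In both cases the factor is at most $2e^{11\epsilon}$. If $\epsilon_0$ is the accuracy in the theorem, then $\epsilon\le\epsilon_0/30$, and so $2e^{11\epsilon}\le2+\epsilon_0$. The greedy set is on the list, so \eqref{eq:gain} follows from \citet[Theorem~4.1]{guo2026}. Padding cannot increase the value. The list has polynomial length for fixed $\epsilon$.

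For the second claim, $\RTW_\lambda$ is nonincreasing and supermodular \citep[Theorem~C.1]{guo2026}. Thus, from any current set, the individual gains of the $k$ optimal queries sum to at least the current excess over $\OPT_k$. Each greedy step therefore multiplies a positive excess by at most $1-1/k$. The excess starts at no more than $(1+\epsilon_0)\OPT_k$, which proves the bound for $k'$. The last claim follows because $(1+\epsilon_0)e^{-\epsilon_0}\le1$, and because querying all of $T$ has value at most $\OPT_k$.
\end{proof}

\subsection{The relaxation and marginal costs}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
An optimal query set and its plan give a feasible solution of \eqref{eq:relax} of value $\OPT_k$. Replace each $\bar w_i^2/y_i$ by the maximum of $2r\bar w_i-r^2y_i$ over $r\in\{0,1/Q,\dots,1\}$. This gives a linear program. Since $\bar w_i/y_i\in[0,1]$, the replacement lowers each term by $y_i\min_r(\bar w_i/y_i-r)^2\in[0,Q^{-2}]$. So an optimal solution of the linear program has true value $V\le\OPT_k+\lambda n/Q^2=\OPT_k+\epsilon^2\lambda/n$. The weights sum to one and $y_i\le1$, so both $V$ and $\OPT_k$ are at least $\lambda/n$. This proves the bounds on $V$.

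If $V=0$, then $\lambda=0$. Group the points into classes at mutual distance zero. Each class that has a target point and no source point has $y$-mass at least one. There are at most $k$ such classes, and we query one point in each.
\end{proof}

The remaining proofs share an elementary observation. Suppose $\pi\ge0$ minimizes $\sum_{a,j}\omega_a\pi_{aj}c(a,j)+\sum_a\lambda_aw_a^2$ subject to given column sums, where $0<\omega_a\le1$ and $\lambda_a\ge0$. Define the \emph{marginal cost} at a point $t$ by
\begin{equation}\label{eq:marginal}
v(t)=\min_a\bigl(\omega_a\,c(a,t)+2\lambda_aw_a\bigr).
\end{equation}
This function is nonnegative and $1$-Lipschitz. Replacing $\pi$ by any matrix $\pi'$ with row sums $w'$ changes the objective by exactly
\begin{equation}\label{eq:expand}
\sum_{a,j}(\pi'_{aj}-\pi_{aj})\bigl(\omega_a\,c(a,j)+2\lambda_aw_a\bigr)+\sum_a\lambda_a(w_a'-w_a)^2.
\end{equation}
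In particular, if $\pi_{aj}>0$, then $a$ attains the minimum in \eqref{eq:marginal} at $j$. Otherwise, moving a little mass to a minimizer would improve $\pi$.

\subsection{Partial rounding}

Fix a state, and let $\rho_j=\sum_{i\in U}x_{ij}u_i\in[0,1]$. For the analysis, give each move $m$ a \emph{rate}
\[
r_m=1-\rho_j\quad\text{for }\textsc{Serve}(j),\qquad\qquad r_m=y_iu_i/\xi_i\quad\text{for }\textsc{Query}(i).
\]
Write $\Delta_m$ for the change in a quantity under $m$. Write $\delta_m$ for the \emph{decrease} caused by the update of $p$ alone, with $U$ held fixed. Since $y_iz_{ij}=x_{ij}$, we have
\begin{equation}\label{eq:decay}
\sum_mr_m\,\delta_mp_j=(1-\rho_j)p_j+\sum_{i\in U}y_iu_iz_{ij}p_j=p_j,
\qquad\text{and hence}\qquad\sum_mr_m\,\delta_mu_i=u_i.
\end{equation}
The next two lemmas hold at every state. They also hold if the moves are defined with $K=\infty$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

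\begin{lemma}\label{lem:count}
Every query has $\tau_i\le1+\epsilon$, and every move has $-K-1\le\Delta_mM\le1$. Moreover,
\[
\sum_mr_m(\Delta_mM)^+\le(1+1/K)\sum_mr_m(\Delta_mM)^-.
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $0\le\eta'\le1/2$ and $(1-\eta')r_m\le\tilde r_m\le r_m$ for all $m$. Then
\[
\sum_m\tilde r_m\,\Delta_m(G+H)\le2\eta'(G+H),\qquad\sum_m\tilde r_m\,\Delta_mH\le-H/4.
\]
This remains true if, in the definition of $G$, the transport and regularization costs of each $a\in S\cup A$ are multiplied by a factor $\omega_a\in(0,1]$, and a newly queried point receives the factor $1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Each move adds a query or sets a positive $p_j$ to zero, so there are at most $N+NQ$ moves. Each nonzero $p_j$ is a product of at most $N$ factors $1-\xi z_{ij}$, with $\xi$ a multiple of $1/Q$. All numbers therefore have polynomial length.

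Initially $M\le k$, and the part of $x$ on $S$ is feasible for $G$. Using $\psi(1,1)=2$, $y_iW_i^2=\bar w_i^2/y_i$ and $\lambda\mu\le\epsilon\lambda/n\le\epsilon V$, we get
\[
G+H\le(2+\epsilon)V+\lambda\mu\le\Phi.
\]
So $\Psi\le(1+2\epsilon)\Phi$ initially, and hence throughout. Since $E_\theta(t)\ge\theta t$ for $t\ge0$, this gives $M\le k+2/(\epsilon\theta)$.

\emph{The final reserve is small.}
At the final state, take $\tilde r_m=(1-\eta)r_m$ if $\Delta_mM>0$, and $\tilde r_m=r_m$ otherwise. On an interval of length $K+2$, the slopes of $E_\theta$ differ by a factor of at most $(1+\theta)^{K+2}\le e^{\eta/2}$. Also $(1-\eta)e^{\eta/2}(1+1/K)\le(1-\eta)e^\eta\le1$. Lemma~\ref{lem:count} therefore gives $\sum_m\tilde r_m\Delta_mE_\theta(M-k)\le0$. No move decreases $\Psi$, so Lemma~\ref{lem:cost} yields
\[
0\le\sum_m\tilde r_m\Delta_m\Psi\le2\eta(G+H)-\epsilon H/4.
\]
As $G+H\le(1+2\epsilon)\Phi$, we obtain $H\le10\eta\Phi/\epsilon=\epsilon\Phi/\Gamma$. Hence $G+\Gamma H\le Z$.

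\emph{The random completion.}
Continue from the final state, using the moves with $K=\infty$. At each step, choose a move with probability proportional to its rate. By \eqref{eq:decay}, the total rate is positive unless $p\equiv0$. So we reach $p\equiv0$ within $N+NQ$ moves. Let $O$ be the set of queries added.

Let $G^\omega$ be the cost with factor $1/\Gamma$ on the points of $S\cup A$ and factor $1$ on the added points. By Lemma~\ref{lem:count}, and Lemma~\ref{lem:cost} with $\eta'=0$, neither the count nor $G^\omega+H$ increases in expectation at any step. At the start, $G^\omega+H=G/\Gamma+H\le Z/\Gamma$. At the end, the count is $|A|+|O|$, the reserve is zero, and $q\equiv1$. Taking $\pi^*$ to be optimal for the final $G^\omega$ gives \eqref{eq:witness}.
\end{proof}

It remains to prove the two helper lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $\textsc{Query}(i)$, both $\tau_i$ and $\Delta_mM$ are affine in $\xi$. At $\xi=0$ they equal $y_iu_i\le1$ and $1-y_iu_i\in[0,1]$. The slope of $\tau_i$ is at most $1$, and the slope of $\Delta_mM$ lies in $[-k,0]$. Since $\xi_i$ is minimal, $\tau_i\le1+1/Q$ and $-K-k/Q\le\Delta_mM\le1$. For $\textsc{Serve}(j)$, the $Q$ identical atoms of a point give $W_i\ge Q\mu z_{ij}$. So each $u_i$ falls by at most $1/Q$, and $-k/Q\le\Delta_mM\le0$. The first two claims follow from $Q\ge\max\{k,1/\epsilon\}$.

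By \eqref{eq:decay}, the updates of $p$ contribute $-\sum_{i\in U}y_iu_i$ to $\sum_mr_m\Delta_mM$. Moving $i$ from $U$ to $A$ then adds $1-y_iu_i'$. For $m=\textsc{Query}(i)$ we have $y_iu_i=r_m\xi_i$, so
\[
\sum_mr_m\Delta_mM=\sum_{m=\textsc{Query}(i)}r_m(1-\tau_i).
\]
If $\tau_i<1$, then $\Delta_mM\le-K$ by the choice of $\xi_i$. So the right side is at most $\frac1K\sum_mr_m(\Delta_mM)^-$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{The reserve.}
Fix $i\in U$ and an atom $j$, and abbreviate $u=u_i$, $p=p_j$, $\psi=\psi(u,p)$. We have $0\le\delta_m(up)\le u\,\delta_mp+p\,\delta_mu$. Hence $\delta_m\psi\ge0$, and \eqref{eq:decay} gives
\[
2u+p-2up\le\sum_mr_m\,\delta_m\psi\le2u+p.
\]
For $u,p\in[0,1]$, the left side is at least $u+|u-p|$ and at least $\psi/2$. The right side is at most $2\psi$. The other terms of \eqref{eq:reserve} are linear in the pending fractions. Therefore $\delta_mH\ge0$, and
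\begin{gather}
H/2\le\sum_mr_m\,\delta_mH\le2H,\label{eq:Hrate}\\
\sum_mr_m\,\delta_mH\ge\sum_{i\in U}\Bigl(\sum_j\mu x_{ij}c_{ij}\bigl(u_i+|u_i-p_j|\bigr)+(2+\epsilon)\lambda y_iu_iW_i^2\Bigr)+\lambda\mu^2\sum_jp_j.\label{eq:release}
\end{gather}
Removing a point from $U$ only lowers $H$, so $\Delta_mH\le-\delta_mH$. The second claim of the lemma follows from \eqref{eq:Hrate}.

\emph{The cost of one move.}
Let $\pi$ be optimal for $G$. Let $v$ be its marginal cost \eqref{eq:marginal} with $\lambda_a=\omega_a\lambda$, and write $v_j$ for its value at atom $j$. Summing over the support of $\pi$ gives
\begin{equation}\label{eq:euler}
\sum_j\mu q_jv_j=\sum_a\omega_a\Bigl(\sum_j\pi_{aj}c_{aj}+2\lambda w_a^2\Bigr)\le2G.
\end{equation}
For $\textsc{Serve}(j)$, send the new mass $\mu\sigma_jp_j$ to a point attaining $v_j$. By \eqref{eq:expand},
\begin{equation}\label{eq:serve}
\Delta_m(G+H)\le b_m:=\mu\sigma_jp_jv_j+\lambda\mu^2p_j-\delta_mH.
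\end{equation}

For $\textsc{Query}(i)$, write $\xi=\xi_i$, $\tau=\tau_i$ and $p_j'=(1-\xi z_{ij})p_j$. The new served fraction is
\[
q_j'=1-(\sigma_j-x_{ij})p_j'=(1-\xi z_{ij})q_j+\bigl(\xi z_{ij}+x_{ij}p_j'\bigr).
\]
Multiply column $j$ of $\pi$ by $1-\xi z_{ij}$, and let $i$ serve mass $\mu(\xi z_{ij}+x_{ij}p_j')$ from $j$. The old points lose total mass at most $\xi W_i$, and $i$ receives weight $\tau W_i$. By \eqref{eq:expand},
\[
\Delta_mG\le-\xi\sum_j\mu z_{ij}q_jv_j+\sum_j\mu(\xi z_{ij}+x_{ij}p_j')c_{ij}+\lambda(\xi^2+\tau^2)W_i^2.
\]
The move also deletes the term of $i$ from $H$. Since $\psi(u_i',p_j')\ge p_j'$,
\[
\Delta_mH\le-\delta_mH-\sum_j\mu x_{ij}p_j'c_{ij}-(2+\epsilon)\lambda(\tau-\xi)W_i^2.
\]
We have $\xi^2\le\xi\le\tau$, and $\tau\le1+\epsilon$ by Lemma~\ref{lem:count}. So $\xi^2+\tau^2\le(2+\epsilon)\tau$. Adding the two bounds gives
\begin{equation}\label{eq:query}
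\Delta_m(G+H)\le b_m:=\xi\Bigl(\sum_j\mu z_{ij}(c_{ij}-q_jv_j)+(2+\epsilon)\lambda W_i^2\Bigr)-\delta_mH.
\end{equation}

\emph{Summing over moves.}
In $\sum_mr_mb_m$, the terms that contain $v$ add up to
\begin{align*}
\sum_j\mu v_j\bigl((1-\rho_j)\sigma_jp_j-\rho_jq_j\bigr)
&=\sum_j\mu v_j(\sigma_jp_j-\rho_j)
=\sum_{i\in U}\sum_j\mu x_{ij}(p_j-u_i)\,v_j\\
&=\sum_{i\in U}\sum_j\mu x_{ij}(p_j-u_i)\bigl(v_j-v(i)\bigr)
\le\sum_{i\in U}\sum_j\mu x_{ij}c_{ij}\,|p_j-u_i|.
\end{align*}
The third equality holds because $\sum_j\mu x_{ij}(p_j-u_i)=0$ by the definition of $u_i$. The inequality holds because $v$ is $1$-Lipschitz. The other nonnegative terms of \eqref{eq:serve} and \eqref{eq:query} contribute at most
\[
\sum_{i\in U}\Bigl(\sum_j\mu x_{ij}c_{ij}u_i+(2+\epsilon)\lambda y_iu_iW_i^2\Bigr)+\lambda\mu^2\sum_jp_j.
\]
Comparing with \eqref{eq:release} shows that $\sum_mr_mb_m\le0$.

Finally, \eqref{eq:Hrate} and \eqref{eq:euler} give
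\[
\sum_mr_mb_m^-\le\sum_j\mu\rho_jq_jv_j+\sum_mr_m\,\delta_mH\le2(G+H).
\]
Hence $\sum_m\tilde r_mb_m\le\sum_mr_mb_m+\eta'\sum_mr_mb_m^-\le2\eta'(G+H)$.
\end{proof}

\subsection{Completion by local search}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The objective of Step 3 is always at least $\Lambda(0)$, a positive rational of polynomial length. So the search makes polynomially many exchanges, each found among $n^{O(P)}$ possibilities.

Let $B$ be the final set and $R=\RTW_\lambda(S\cup A\cup B)$. Note that $F(B)\le4R$. Let $\pi$ be optimal for $F(B)$, with weights $w$. Let $v$ be its marginal cost, with $\omega_a=1$, $\lambda_a=\lambda$ on $S\cup A$, and $\lambda_a=4\lambda$ on $B$. Then
\begin{equation}\label{eq:vsum}
\frac1N\sum_tv(t)=\sum_{a,t}\pi_{at}\,c(a,t)+2\sum_a\lambda_aw_a^2\ge R+\lambda\sum_{a\in S\cup A}w_a^2+7\lambda\sum_{a\in B}w_a^2.
\end{equation}
The \emph{reduced cost} $\rc(a,t)=c(a,t)+2\lambda_aw_a-v(t)$ is nonnegative, vanishes on the support of $\pi$, and is $2$-Lipschitz in $t$.

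\paragraph{Test exchanges.}
Fix an outcome $(O,\pi^*)$ in \eqref{eq:witness}. Let $w^*$ be its weights and $D_o=\sum_t\pi^*_{ot}c(o,t)$. Discard from $O$ any point of weight zero. Put
\[
B'=B\setminus O,\qquad O'=O\setminus B,\qquad I=S\cup A\cup(B\cap O).
\]
Divide the target mass into \emph{parcels} $(a,o,t)$ of mass $N\pi_{at}\pi^*_{ot}$. Such a parcel lies at $t$, is served by $a$ in $\pi$, and is served by $o$ in $\pi^*$. Let $\nu_{ao}$ be the total mass of the parcels with given $a$ and $o$.

Independently for each $o\in O'$, draw one parcel $(\phi(o),o,t_o)$ with probability proportional to its mass. For $o\in I$, put $\phi(o)=o$. For $b\in B'$, let $O_b=\phi^{-1}(b)\subseteq O'$, and call $b$ \emph{light} if $|O_b|\le P$. Consider these exchanges:
\begin{itemize}
\item for each light $b$, delete $b$ and insert $O_b$;
\item for each $o\in O'$ not inserted in this way, insert $o$ alone.
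\end{itemize}
Give multiplier $1+\epsilon$ to the exchanges that only delete, and multiplier $1$ to the others. There are at most $N$ exchanges, so the multipliers sum to at most $2N$. All sums over exchanges below use these multipliers. Each $o\in O'$ is inserted exactly once, with multiplier $1$.

In an exchange, move each parcel $(a,o,t)$ whose $o$ is inserted to $o$. \emph{Reroute} each other parcel $(b,o,t)$ of the deleted point $b$ to $\phi(o)$. This is allowed because $o\notin O_b$, so $\phi(o)\ne b$. Let $d_a$ be the change in the weight of $a\in S\cup A\cup B$. By \eqref{eq:expand}, the exchange changes $F$ by at most
\begin{equation}\label{eq:exchange}
\sum_{o\text{ inserted}}\Bigl(D_o+4\lambda(w_o^*)^2-\sum_t\pi^*_{ot}v(t)\Bigr)
+\sum_{(b,o,t)\text{ rerouted}}N\pi_{bt}\pi^*_{ot}\rc(\phi(o),t)+\sum_a\lambda_ad_a^2.
\end{equation}

\paragraph{The first two sums.}
A parcel is rerouted in at most one exchange. So the second sums in \eqref{eq:exchange} total at most $(1+\epsilon)\sum_{o,t}\pi^*_{ot}\rc(\phi(o),t)$. For $o\in I$,
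\[
\sum_t\pi^*_{ot}\rc(o,t)=D_o+2\lambda_ow_ow_o^*-\sum_t\pi^*_{ot}v(t).
\]
For $o\in O'$, we have $\rc(\phi(o),t_o)=0$, so $\rc(\phi(o),t)\le2c(t,o)+2c(o,t_o)$. Thus $\sum_t\pi^*_{ot}\rc(\phi(o),t)$ has expectation at most $4D_o$. Since $v\ge0$, the first two sums in \eqref{eq:exchange} have expected total at most
\begin{equation}\label{eq:first}
-\frac1N\sum_tv(t)+(1+\epsilon)\sum_{o\in I}\bigl(D_o+2\lambda_ow_ow_o^*\bigr)+\sum_{o\in O'}\bigl(6D_o+4\lambda(w_o^*)^2\bigr).
\end{equation}

\paragraph{The quadratic sum.}
Write $d=d'+d''$, where $d'$ comes from parcels with $o\in I$ and $d''$ from parcels with $o\in O'$. We use $d_a^2\le\frac54(d_a')^2+5(d_a'')^2$.

The vector $d'$ vanishes unless a point $b$ is deleted. In that case $|d_b'|\le w_b$, and $d_o'=\nu_{bo}$ for $o\in I$. Hence
\[
\sum_a\lambda_a(d_a')^2\le5\lambda w_b^2+4\lambda\sum_{o\in B\cap O}\nu_{bo}^2.
\]
Since $\sum_b\nu_{bo}^2\le(w_o^*)^2$, the total contribution of $d'$, including the factor $\frac54(1+\epsilon)$, is at most
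\begin{equation}\label{eq:second}
7\lambda\sum_{b\in B'}w_b^2+6\lambda\sum_{o\in B\cap O}(w_o^*)^2.
\end{equation}

Let $\nu_b=\sum_{o\in O'}\nu_{bo}$. The positive and negative parts of $d''$ each have mass at most $\nu_b+\sum_{o\text{ inserted}}w_o^*$, where $\nu_b$ is omitted if nothing is deleted. So
\[
\sum_a\lambda_a(d_a'')^2\le8\lambda(P+1)\Bigl(\nu_b^2+\sum_{o\text{ inserted}}(w_o^*)^2\Bigr).
\]
A point with large $\nu_b$ is rarely light. Indeed, $\Pr[o\in O_b]=\nu_{bo}/w_o^*$, so Cauchy--Schwarz gives $\nu_b^2\le\E|O_b|\cdot\sum_{o\in O'}\nu_{bo}w_o^*$. By independence,
\[
\E|O_b|\cdot\Pr\bigl[|O_b|\le P\bigr]\le\sum_{o\in O'}\Pr\bigl[o\in O_b,\ |O_b\setminus\{o\}|\le P\bigr]
=\E\bigl[|O_b|\,\mathbf 1_{|O_b|\le P+1}\bigr]\le P+1.
\]
Therefore $\E\sum_{b\text{ light}}\nu_b^2\le(P+1)\sum_{o\in O'}(w_o^*)^2$. The expected contribution of $d''$, including the factor $5(1+\epsilon)$, is at most
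\begin{equation}\label{eq:third}
44(P+2)^2\lambda\sum_{o\in O'}(w_o^*)^2.
\end{equation}

Add \eqref{eq:first}--\eqref{eq:third}, and bound the cross terms by
\[
2(1+\epsilon)\lambda_ow_ow_o^*\le
\begin{cases}
\lambda w_o^2+(1+\epsilon)^2\lambda(w_o^*)^2,&o\in S\cup A,\\
7\lambda w_o^2+3\lambda(w_o^*)^2,&o\in B\cap O.
\end{cases}
\]
By \eqref{eq:vsum}, all squares of the weights $w$ cancel. The expected total change in $F$ is thus at most
\begin{equation}\label{eq:Ftotal}
-R+(1+\epsilon)^2\cost_{\pi^*}(S\cup A)+\Gamma\cost_{\pi^*}(O).
\end{equation}

\paragraph{The penalty.}
Let $f=(1+\epsilon)\bigl(\Lambda(|B|)-\Lambda(|B|-1)\bigr)$. Then $\gamma\Lambda(|B|)\le f\le2\gamma\Lambda(|B|)$. An exchange that only deletes contributes $-f$. Since $(1+1/P)(1+\gamma)^P\le e^{2/P}\le1+\epsilon$, raising $|B|$ by $l\in\{0,\dots,P\}$ costs at most $lfP/(P+1)$.

So a light $b$ contributes at most $f(|O_b|-1)$. If $b$ is not light, then $|O_b|\ge P+1$, and the separate insertions of the points of $O_b$ also contribute at most $f(|O_b|-1)$. Each remaining insertion contributes at most $f$. The total change in the penalty is at most $f(|O'|-|B'|)=f(|O|-|B|)$.

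\paragraph{Local optimality.}
Since the search has stopped, the total change in its objective is at least $-\gamma\bigl(F(B)+\Lambda(|B|)\bigr)\ge-4\gamma R-f$. Combine this with \eqref{eq:Ftotal} and the penalty bound, and average over $(O,\pi^*)$. With $g=|B|-k_1-1$, we obtain
\[
(1-4\gamma)R+fg\le(1+\epsilon)^2Z.
\]
If $g\ge0$, then $f\ge\gamma\epsilon Z$, and so $g\le2/(\epsilon\gamma)$. If $g<0$, then $f|g|\le2\epsilon Z\gamma|g|(1+\gamma)^{-|g|}\le2\epsilon Z$. In either case the size bound holds, and
\[
R\le\frac{(1+\epsilon)^2+2\epsilon}{1-4\epsilon^2/9}\,Z\le(1+5\epsilon)Z.\qedhere
\]
\end{proof}

\subsection{Removing the surplus queries}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $g=\OPT_{l-1}-\OPT_l$. Then $g>0$ and $g\ge\epsilon\OPT_l/\kappa$. Let $O$ be optimal for budget $l$, so that $|O|=l$. Let $\pi$ be its optimal plan, with weights $w$.

For $o\in O$, let $a$ be the nearest other point of $S\cup O$, and let $L_o=c(o,a)$. We claim that $2\lambda w_a\le L_o+2\lambda w_o$. This is clear if $w_a=0$. Otherwise $a$ serves some $t$, and the claim follows from $c(a,t)+2\lambda w_a\le c(o,t)+2\lambda w_o$. Deleting $o$ and sending its mass to $a$ adds at most $w_oL_o+2\lambda w_aw_o$ to the cost. Hence
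\begin{equation}\label{eq:gap}
g\le2w_oL_o+2\lambda w_o^2.
\end{equation}

Write $c(t,Y)$ for the distance from $t$ to a set $Y$, and define
\[
\chi_o=\lambda w_o^2+\sum_t\pi_{ot}\bigl(c(o,t)+c(t,S\cup X)\bigr).
\]
Call $o$ \emph{good} if $\chi_o\le\epsilon g/4$, and let $O_0$ be the set of the other points of $O$. Since $\sum_{o\in O}\chi_o\le4\OPT_l$, we have $|O_0|\le16\kappa/\epsilon^2$. For a good $o$, \eqref{eq:gap} gives $w_oL_o\ge g/4>0$, so $\chi_o\le\epsilon w_oL_o$. It follows that
\[
\lambda w_o\le\epsilon L_o\qquad\text{and}\qquad c(o,S\cup X)\le\epsilon L_o.
\]
Every source point is at distance at least $L_o$ from $o$. So some $b(o)\in X$ has $c(o,b(o))\le\epsilon L_o$.

Put $b(a)=a$ for $a\in S\cup O_0$. For a good $o$ and any other $a\in S\cup O$, the map $b$ moves each of the two points by at most $\epsilon\,c(o,a)$. Thus
\begin{equation}\label{eq:distort}
\bigl|c(b(o),b(a))-c(o,a)\bigr|\le2\epsilon\,c(o,a).
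\end{equation}
In particular $b$ is injective. The set $X_0=\{b(o):o\text{ good}\}$ is disjoint from $O_0$, and $|X\setminus X_0|\le\kappa+|O_0|\le\kappa'$. So $(X_0,O_0)$ defines a trimming.

Fix a good $o$ and write $b=b(o)$. By \eqref{eq:distort}, $|L_b'-L_o|\le2\epsilon L_o$. Hence $o$ is eligible in the choice of $\hat b$, and $c(\hat b,o)\le4\epsilon L_o$. As in \eqref{eq:distort}, the points $\hat b$ are then distinct from each other and from $O_0$. The trimming has size $l$.

In $\pi$, replace each good $o$ by the corresponding $\hat b$. The weights do not change, so only the transport cost needs checking. If $t\in T_b$, then $c(o,t)\le(\frac14+\frac32\epsilon)L_o\le0.3L_o$. For every other $a\in S\cup O$,
\[
c(o,t)+2\lambda w_o\le(0.3+2\epsilon)L_o<0.7L_o\le c(a,t).
\]
So $\pi_{ot}=1/N$ for all $t\in T_b$. By the choice of $\hat b$, the total transport cost of $T_b$ does not increase. If $t\notin T_b$, then $c(o,t)\ge(\frac14-\frac32\epsilon)L_o\ge L_o/5$. In that case $c(\hat b,t)\le c(o,t)+4\epsilon L_o\le(1+20\epsilon)\,c(o,t)$. This proves the lemma.
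\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The regularization term lies in $[0,\lambda]$. So $\RTW_\lambda$ is at least the cost of sending every target point to its cheapest labeled point, and exceeds that cost by at most $\lambda$. In each construction we take $D>(1+\alpha)\lambda N$, with $\alpha=0$ in part (a).

(a) Let $N=2R+1$. Put $R$ target points at each of $-D$ and $D$, one target point at $0$, and one source point at $10D$. Querying $0$ gives value at most $2RD/N+\lambda$. Any other query gives at least $(2R+1)D/N$. So greedy selection takes $0$ first, and its value after two queries is at least $RD/N$. Querying $-D$ and $D$ gives value at most $2D/N$.

(b) Take a set cover instance with $n_1\ge1$ elements and $n_2$ sets that has a cover of size $k\le n_2$. Fix a rational $\alpha'\in(\alpha,e^{-\beta})$, and let $R=\lceil(2\beta+6)n_2/(\alpha'-\alpha)\rceil$. Let $T$ have one point for each set and $R$ points for each element, and let $S$ be one further point. A set is at distance $D$ from the copies of its elements. All other pairs of distinct points are at distance $2D$. This is a metric.

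Measure costs in units of $D/N$. The cover gives $\OPT_k\le Rn_1+2n_2+1$. Suppose at most $\beta k$ points are queried, and the sets among them miss $n_1'$ elements. Then the value is at least $R(n_1+n_1')-2\beta n_2$. A factor $1+\alpha$ therefore implies
\[
n_1'\le\alpha n_1+(2\beta+6)n_2/R\le\alpha'n_1.
\]
Repeating on the missed elements gives a cover of size at most $\beta k\bigl(1+\ln n_1/\ln(1/\alpha')\bigr)$. We can try every $k$, and $\beta/\ln(1/\alpha')<1$. But approximating set cover within $C\ln n_1$ is NP-hard for every constant $C<1$ \citep{dinur2014}.

(c) Use the same points with $R=1$. Let the cost be zero from a point to itself, between a set and its elements, and between the source and the sets. Let it be $D$ otherwise. Then $\OPT_k\le\lambda$. A solution of value at most $(1+\alpha)\lambda<D/N$ must query, for each element, either that element or a set containing it. This gives a cover of size at most $\beta k$, which is again NP-hard to find.
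\end{proof}

\end{document}
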